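# Causal Representation Learning with Additively Separable Transitions: Sharp Thresholds for Identification via Edge Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Yamada, Morioka, and Kawahara (2026) identify the latent states and causal graphs of a nonstationary time series by bounding the numbers of instantaneous and lagged edges in a Markov network. Their rank condition fails for every linear or additively separable transition with an instantaneous edge. We determine how far their conclusion extends to these transitions when each lagged edge is present independently with probability $p$.

Consider any bounded-degree instantaneous DAG with linearly many edges, and let $\tau$ count the pairs joined by a directed two-step path but not by an edge. For sparse lagged graphs of at least logarithmic degree, the probability of identification tends to $1$ exactly when $\tau^2p\to\infty$, and to $1/2$ exactly when $\tau^2p\to0$. For an instantaneous chain, identification has a sharp threshold at $p=(3-\sqrt5)/2$. Only boundedly many instantaneous edges can be lost below $p=1/2$, whereas a fraction $2-1/p$ can be lost above it. The positive results hold for all transitions in general position, and the counterexamples apply to all separable transitions. We also show that no separable model on the default benchmark graph of Yamada et al. is identified.

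## 1 Introduction

Causal representation learning (CRL) for time series seeks latent states and their causal relations from nonlinearly mixed observations. Instantaneous relations make this difficult, because an effect within a time step can often be absorbed into the observation function. Yamada et al. (2026) address this difficulty with nonstationary transition noise and a sparsity requirement. The learned Markov network may have no more instantaneous edges, and no more lagged edges, than the true one.

Their analysis excludes transitions in which the noise is a function of the current state plus a function of the past state. This class contains every structural vector autoregression and every model
$$z_{t,k}=f_k(\text{instantaneous parents})+\tilde f_k(\text{lagged parents})+\epsilon_{t,k}.$$
Their Remark 1 shows that the required rank condition cannot hold for these models when an instantaneous edge is present. In their experiments, instantaneous F1 falls from $0.950$ to $0.275$ when the transition is linear. This leaves open whether identification fails or only its proof does.

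The question concerns a trade between the two edge counts. In a separable model, replacing a latent component by its residual removes instantaneous edges but may create lagged ones. We show that the outcome of this trade depends on global properties of the graphs.

Our contributions are threefold. First, we show that the rank conditions can be dropped for almost all sparse lagged graphs exactly when the instantaneous DAG is sufficiently far from transitively closed, and we find the critical distance (Theorem 1). Second, we locate two thresholds in the lagged density for the instantaneous chain (Theorem 2). Third, we give counterexamples in fixed dimension, including the default benchmark graph (Proposition 1).

## 2 Related Work

Identification through a sparsest Markov network was developed by Zhang et al. (2024). IDOL (Li et al., 2025) and iCReN (Yamada et al., 2026) adapt it to time series with instantaneous relations, and both exclude separable transitions with such relations. LEAP (Yao et al., 2022) and mechanism sparsity (Lachapelle et al., 2022) assume that instantaneous edges are absent. iCITRIS (Lippe et al., 2023) allows them but uses interventions with known targets.

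Song et al. (2025) treat linear transitions under a linear observation function. They identify the coefficient matrices up to an invertible change of basis, which they then restrict through conditions on column supports. Adams et al. (2021) and Asiaee et al. (2026) study edge minimality in static linear models with hidden variables. We know of no earlier result that determines when the two Markov edge bounds identify a separable model.

Our reduction to matrices uses the mixed-derivative argument of Hyvärinen et al. (2019) and Morioka et al. (2021). General position is the matching property of McCormick (1983). Combining a bound on cancellations with expansion of a random support is familiar from dictionary learning (Spielman et al., 2012). The difference here is that Markov edges are counted over pairs of columns, so the objective is quadratic and can have two distant minima.

## 3 Problem Setup

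We use the model of Yamada et al. with maximum lag one.

**Observation model.** The observations are $x_t=g(z_t)$, where $z_t\in\mathbb R^d$ and $g$ is an unknown diffeomorphism. A *representation* is given by $z_t=H(\hat z_t)$, where $H$ is any $C^2$ diffeomorphism onto $\mathbb R^d$ that does not depend on time or on the auxiliary variable.

**Latent dynamics.** A model has an instantaneous DAG $\mathcal G$ with $m$ edges and a lagged graph $\mathcal L$, both on $[d]$. The transition noise is $\epsilon_t=r(z_t,z_{t-1})$ for a smooth map $r$. Its component $r_k$ depends exactly on $z_{t,k}$ and the parents of $k$ in the two graphs, and it is a diffeomorphism of $\mathbb R$ in $z_{t,k}$. The model is *separable* if
$$r(z,w)=\alpha(z)+\beta(w).$$

**Nonstationary transition noise.** Given an observed auxiliary value $u$, the noise components are independent of each other and of the past. They have positive $C^2$ densities, and the past state has a positive density. Put
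$$\delta_{k,n}(e)=\log p_k(e\mid u^{(n)})-\log p_k(e\mid u^{(0)}).$$
Throughout, we assume the following.

> **(N)** For every $e\in\mathbb R^d$, the $2d$ vectors $(\delta'_{k,n}(e_k))_n$ and $(\delta''_{k,n}(e_k))_n$, $k\in[d]$, are linearly independent.

For Gaussian noise, this is the rank requirement in Condition (v) of Yamada et al.

**Edge bounds.** Let $\mathcal E_{\rm inst}$ and $\mathcal E_{\rm lag}$ be the current–current and current–past edges in the Markov network of $(z_{t-1},z_t)$ given $u$. Such a pair is a nonedge exactly when, for every $u$, the log transition density is a sum of two functions, each omitting one variable of the pair. Hats denote the corresponding sets for a representation. A representation is *admissible* if it satisfies Condition (iv) of Yamada et al.:
$$|\widehat{\mathcal E}_{\rm inst}|\le|\mathcal E_{\rm inst}|,\qquad |\widehat{\mathcal E}_{\rm lag}|\le|\mathcal E_{\rm lag}|.$$
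The model is *identified* if every admissible $H$ is component-wise up to a permutation.

**General position.** Let $A=D_zr(z,w)$ and $B=D_wr(z,w)$. The graphs determine which entries may be nonzero. The pair $(A,B)$ has the *matching property* if every square submatrix of $\binom AB$ whose permitted entries contain a perfect matching is nonsingular.

A model is in *general position* if this holds at $w=z$ for a dense set of $z$. Linear models are in general position for almost all coefficients. For analytic $r$, it suffices that the property holds at one such point.

## 4 Identifiability Analysis

We use a strong form of success and a strong form of failure.

**Definition 1.** A pair $(\mathcal G,\mathcal L)$ is *identifying* if every model in general position with these graphs is identified. It is *obstructed* if every separable model with these graphs has an admissible representation that is again a separable model with the same noise and has $|\widehat{\mathcal E}_{\rm inst}|<m$.

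For an obstructed pair, neither the latent states nor the causal graph of a separable model is identified. The two properties are therefore mutually exclusive.

For an identifying pair, the causal graphs are also identified under Conditions (v) and (vi) of Yamada et al. This is because the proof of their Theorem 2 uses their Conditions (ii) and (iii) only through the component-wise identification of the latent states.

In the next two subsections, $\mathcal L$ contains each of the $d^2$ possible lagged edges independently with probability $p$. We write $q=1-p$ and $D=pd$. An event holds *with high probability* if its probability tends to one as $d\to\infty$.

### 4.1 Identification with Sparse Lagged Graphs

Let $\tau$ be the number of pairs $(i,k)$ such that $\mathcal G$ contains a path $i\to j\to k$ but no edge $i\to k$. Thus $\tau=0$ exactly when $\mathcal G$ is transitively closed. Let $\Phi$ be the standard normal distribution function.

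**Theorem 1 (Transitivity threshold).** For every integer $\kappa\ge1$ and every $\gamma\in(0,1]$, there are positive constants $c,C,p_0$ with the following property. Suppose that the two conditions below hold.

**(A) Instantaneous graph.** Every node of $\mathcal G$ is incident to at most $\kappa$ edges, and $m\ge\gamma d$.

**(B) Lagged density.** $C\log d/d\le p\le p_0$.

Then
$$\Pr(\text{identifying})\ge\Phi(c\tau\sqrt p)-o(1),\qquad \Pr(\text{obstructed})\ge1-\Phi(C\tau\sqrt p)-o(1).$$
In particular, $\Pr(\text{identifying})\to1$ if and only if $\tau^2p\to\infty$, and $\Pr(\text{identifying})\to1/2$ if and only if $\tau^2p\to0$.

The positive part uses only the bound on lagged edges. To see where the threshold comes from, let $J$ be the Jacobian of $H$, and let $\|\cdot\|_0$ count nonzero entries. For sparse $J$, the lagged edge count is approximately $p\|J\|_0\|AJ\|_0$. Both factors are at least $d$, and general position forces their sum to be at least $2d+m$. Hence
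$$\|J\|_0\,\|AJ\|_0\ge d(d+m).$$

Up to scaling and permutation, equality holds only at $J=I$ and, when $\mathcal G$ is transitively closed, at $J=A^{-1}$. The second solution has no instantaneous edges. In general, solutions of this second kind cost order $\tau pd$ additional lagged edges, whereas the counts fluctuate on the scale $d\sqrt p$. Appendix A.4 makes this comparison uniform over all $J$.

The lower bounds on $m$ and $p$ cannot be dropped (Remark 1). In particular, having fewer instantaneous edges can make identification harder.

### 4.2 Thresholds for the Instantaneous Chain

We next let the lagged graph become dense. We take the chain $1\to2\to\cdots\to d$, which is the default instantaneous graph of Yamada et al. For a given model, let $\hat m$ be the minimum of $|\widehat{\mathcal E}_{\rm inst}|$ over admissible representations.

**Theorem 2 (Two density thresholds).** Let $\mathcal G$ be the chain and $p_\star=(3-\sqrt5)/2\approx0.382$. Each of the following holds with high probability.

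1. Fix $\theta>0$. If $C_\theta\log d/d\le p\le p_\star-\theta$ for a suitable constant $C_\theta$, the pair is identifying.
2. Fix $p\in(p_\star,1/2)$. The pair is obstructed, and every separable model in general position satisfies $d-C_p\le\hat m\le d-2$ for a constant $C_p$.
3. Fix $p\in[1/2,1)$ and $\theta>0$. The pair is obstructed, and every separable model in general position satisfies $|\hat m/d-(1/p-1)|\le\theta$.

The first threshold comes from replacing the last component by its residual. This creates about $d(q^2-q^4)$ lagged edges and removes about $d(q-q^2)$, and the two balance when $q^2+q=1$. Part 1 shows that no other diffeomorphism is admissible at a lower density in the stated range.

### 4.3 Obstructions in Fixed Dimension

The following counterexamples need neither randomness nor general position.

**Proposition 1.**

1. Let $\mathcal G$ be transitively closed with at least one edge. For every $\mathcal L$, the pair is obstructed either for $\mathcal L$ or for its reversal. In particular, it is obstructed for every symmetric $\mathcal L$.
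2. Let $\mathcal G$ be the chain. The pair is obstructed if $d\ge5$ and the lagged edges are $j\to j$ and $j\to j+2\pmod d$. It is also obstructed if $d\ge2$ and the lagged edges are the self-loops.

Part 2 covers the default graph of Yamada et al. and every graph in their dimension sweep. Their default graph does satisfy intimate-neighbor separation: $z_{t-1,4}$ separates the pair $(1,2)$, and $z_{t+1,5}$ separates $(5,4)$. Separation is thus insufficient for separable transitions, however many auxiliary values are available.

## 5 Discussion and Conclusion

Under the rank conditions of Yamada et al., identification follows from a condition on pairs of neighboring components. For separable transitions, it depends on a global comparison of edge counts. Theorems 1 and 2 locate the points at which this comparison changes sign. They extend the identification results to linear models on a large family of graphs and give matching counterexamples beyond it.

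Our results concern population distributions and exact Markov edge counts. They do not analyze the gate penalty used to train iCReN. Instantaneous graphs of unbounded degree, and dense lagged graphs for DAGs other than the chain, remain open.

## A Proofs

### A.1 From Edge Sets to Jacobian Supports

We first reduce identification to a statement about matrices.

Let $N(j)$ consist of $j$ and its instantaneous children, and put $s_j=|N(j)|$. Let $L(j)$ be the set of lagged children of $j$. For a set $U$, the symbols $N(U)$ and $L(U)$ denote unions. The moral graph $\Gamma$ joins $i\ne j$ when $N(i)\cap N(j)\ne\emptyset$.

A *pattern* is a list $P=(V_j,R_j)_{j\in[d]}$ of pairs of subsets of $[d]$. Its count is
$$X(P)=\#\{(i,j):R_i\cap L(V_j)\ne\emptyset\},$$
where $i$ indexes a current component and $j$ a past component. We use two reference patterns:
$$P_0=(\{j\},N(j))_j,\qquad P_1=(N(j),\{j\})_j.$$
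Write $X_0=X(P_0)$ and $X_1=X(P_1)$. Reversing $\mathcal L$ exchanges $X_0$ and $X_1$.

Given $A,B$ and an invertible $J$, let $U_j,S_j,T_j$ be the supports of the $j$th columns of $J,AJ,BJ$. Define
$$\operatorname{Inst}(J)=\#\{i<j:S_i\cap S_j\ne\emptyset\},\qquad \operatorname{Lag}(J)=\#\{(i,j):S_i\cap T_j\ne\emptyset\}.$$

**Lemma 1 (Edge counts).**

1. Let $J=DH(\hat z)$, and evaluate $A,B$ at $z=w=H(\hat z)$. Then $|\widehat{\mathcal E}_{\rm inst}|\ge\operatorname{Inst}(J)$ and $|\widehat{\mathcal E}_{\rm lag}|\ge\operatorname{Lag}(J)$.
2. We have $m\le|\mathcal E_{\rm inst}|\le|E(\Gamma)|$ and $|\mathcal E_{\rm lag}|\le X_0$. For separable models, $|\mathcal E_{\rm lag}|=X_0$.

*Proof.* Put $\hat r(\hat z,\hat w)=r(H(\hat z),H(\hat w))$. The Jacobian determinants cancel in the log ratio of transition densities between $u^{(n)}$ and $u^{(0)}$, so this ratio is $\sum_k\delta_{k,n}(\hat r_k)$. For a nonedge $\{v,v'\}$, its mixed derivative vanishes:
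$$\sum_k\left(\delta''_{k,n}\,\partial_v\hat r_k\,\partial_{v'}\hat r_k+\delta'_{k,n}\,\partial_v\partial_{v'}\hat r_k\right)=0\quad\text{for all }n.$$
By (N), $\partial_v\hat r_k\,\partial_{v'}\hat r_k=0$ everywhere for every $k$. This proves part 1.

Now take $H$ to be the identity. The same conclusion shows that every instantaneous causal edge is a Markov edge. For a separable model and $k\in N(i)\cap L(j)$, we can choose $z$ and $w$ separately so that $\partial_i\alpha_k(z)\,\partial_j\beta_k(w)\ne0$. This gives the lower bounds.

The upper bounds follow because the transition density is $\prod_kp_k(r_k\mid u)\,|\partial r_k/\partial z_k|$, and its $k$th factor involves only the arguments of $r_k$. ∎

Call a matrix *monomial* if it is a permutation matrix times an invertible diagonal matrix. To prove that a pair is identifying, it suffices to show the following for every $(A,B)$ with the matching property and every invertible $J$:
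$$\operatorname{Inst}(J)\le|E(\Gamma)|\ \text{ and }\ \operatorname{Lag}(J)\le X_0\quad\Longrightarrow\quad J\text{ is monomial}.\tag{1}$$
Indeed, the Jacobian of an admissible $H$ is then monomial on a dense set. It is monomial everywhere by continuity and invertibility. Its permutation is locally constant, hence constant, so $H^{-1}$ is component-wise on $\mathbb R^d$ up to that permutation.

### A.2 Residual Representations

All our counterexamples come from one construction. For a separable model and $Q\subseteq[d]$, set
$$\hat z_k=\alpha_k(z)\quad(k\in Q),\qquad \hat z_k=z_k\quad(k\notin Q).$$
Let $V_j^Q$ contain $j$ and all nodes reached from $j$ by a directed path in $\mathcal G$ whose later nodes lie in $Q$. Put
$$R_j^Q=\{j\}\cup\bigl(N(V_j^Q)\setminus Q\bigr),\qquad P^Q=(V_j^Q,R_j^Q)_j.$$

**Lemma 2 (Residual representations).** This representation is a separable model with the same noise. It satisfies
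$$|\widehat{\mathcal E}_{\rm inst}|\le\#\{i<j:R_i^Q\cap R_j^Q\ne\emptyset\},\qquad|\widehat{\mathcal E}_{\rm lag}|\le X(P^Q).$$

*Proof.* The map $z\mapsto\hat z$ is triangular in a topological order and is a diffeomorphism in each diagonal variable. It is therefore a global diffeomorphism. Solving in that order shows that $z_k$ depends on $\hat z_j$ only if $k\in V_j^Q$.

Consequently, $\alpha_k\circ H$ depends on $\hat z_j$ only if $k\in R_j^Q$, and $\beta_k\circ H$ depends on it only if $k\in L(V_j^Q)$. The map $\alpha\circ H$ is triangular in the same order, with diffeomorphisms on the diagonal. The bounds follow from the factorization of the transition density. ∎

*Proof of Proposition 1.* For part 1, take $Q=[d]$. Transitivity gives $P^Q=P_1$, so the representation has no instantaneous edges and at most $X_1$ lagged edges. The inequality $X_1\le X_0$ holds for $\mathcal L$ or for its reversal.

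For part 2, take $Q=\{d\}$. This removes one instantaneous edge. The pattern differs from $P_0$ only in entry $d-1$, which becomes $(\{d-1,d\},\{d-1\})$.

For the first lagged graph, the pairs $(d-1,d)$ and $(d-1,d-2)$ are lost. A new pair has the form $(i,d-1)$ with $R_i^Q$ meeting $L(d)=\{2,d\}$, so $i\in\{1,2,d\}$. The pair $(1,d-1)$ was already present because $1\in L(d-1)$. Hence at most two pairs are gained, and $X(P^Q)\le X_0$.

For the self-loops, $(d-1,d)$ is lost and only $(d,d-1)$ is gained. ∎

### A.3 Cancellation, Localization, and Concentration

From now on, $(A,B)$ has the matching property. In particular, every permitted entry is nonzero. We first bound the cancellations that one column of $J$ can produce.

**Lemma 3 (Cancellation).** Let $v\ne0$, and let $U,S,T$ be the supports of $v,Av,Bv$. Then
$$|N(U)\setminus S|+|L(U)\setminus T|\le|U|-1.$$
Consequently,
$$|U|+|S|\ge|N(U)|+1,\qquad |L(U)\setminus T|\le\min(|U|,|S|)-1.\tag{2}$$

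*Proof.* Let $Z$ be the set of rows of $\binom AB$ that meet $U$ and annihilate $v$. Suppose that $Z$ cannot be matched into $U$. By Hall's theorem, there is a minimal $Z'\subseteq Z$ whose neighborhood $U'\subseteq U$ is smaller than $Z'$. The set $U'$ is nonempty.

By minimality, deleting one row of $Z'$ leaves a set that is matched onto $U'$. The corresponding square submatrix is nonsingular and annihilates $v_{U'}\ne0$, a contradiction.

Thus $Z$ is matched into $U$. Equality $|Z|=|U|$ would give the same contradiction, so $|Z|\le|U|-1$. The consequences follow using $U\subseteq N(U)$. ∎

We call the elements of $L(U_j)\setminus T_j$ the *cancelled rows* of column $j$. We next replace each column of $J$ by a connected part of it.

**Lemma 4 (Localization).** After permuting the columns of an invertible $J$, we can restrict each column $j$ to a connected component $V_j$ of $\Gamma[U_j]$ so that the resulting matrix $J'$ is invertible and $j\in V_j$. Let $R_j$ be the support of column $j$ of $AJ'$. Then $R_j\subseteq S_j$, and there is a permutation $\sigma$ with $\sigma(j)\in R_j$.

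*Proof.* Write each column as the sum of its restrictions to components. By multilinearity of the determinant, some choice of one restriction per column is invertible. Nonzero terms in the expansions of $\det J'$ and $\det AJ'$ give the ordering and $\sigma$. Distinct components have disjoint sets $N(\cdot)$, so $R_j\subseteq S_j$. ∎

Column $j$ is *split* if $V_j\ne U_j$.

A pattern is *$\rho$-bounded* if all its sets have at most $\rho$ elements, and each index lies in at most $\rho$ of the $V_j$ and at most $\rho$ of the $R_j$. For a fixed pattern, the expectation of $X(P)$ is
$$F(P)=\sum_{i,j}\left(1-q^{|R_i||V_j|}\right).$$

**Lemma 5 (Uniform concentration).** Fix $\rho$ and $\eta>0$, and let $P_*$ be a deterministic $\rho$-bounded pattern. Suppose that $D\ge C(\rho,\eta)\log d$. With high probability, every $\rho$-bounded $P$ differing from $P_*$ in $t$ entries satisfies
$$|X(P)-X(P_*)-F(P)+F(P_*)|\le\eta tD.$$

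*Proof.* Fix $P$ with $t\ge1$. The difference $X(P)-X(P_*)$ is a signed sum of at most $4td$ indicators, each of mean at most $\rho^2p$. Each indicator depends on at most $\rho^2$ potential lagged edges, and each potential edge affects at most $2\rho^2$ indicators.

Greedy coloring splits the indicators into $O_\rho(1)$ independent families. Bernstein's inequality, applied to each family, bounds the failure probability by $O_\rho(1)e^{-c(\rho,\eta)tD}$. There are at most $(d(d+1)^{2\rho})^t$ patterns for each $t$, so a union bound completes the proof. ∎

### A.4 Identification with Sparse Lagged Graphs

The main step compares an arbitrary $J$ with one of the two reference patterns. Constants in this subsection depend only on $\kappa$ and $\gamma$.

**Lemma 6 (Two competing minima).** Under (A) and (B), with $p_0$ small and $C$ large, there is $c_1>0$ such that the following holds with high probability. For all $(A,B)$ with the matching property and all invertible nonmonomial $J$,
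$$\operatorname{Lag}(J)>X_0\qquad\text{or}\qquad\operatorname{Lag}(J)\ge X_1+c_1\tau D.$$

*Proof.* Put $K=8(2\kappa+3)$, $c_0=\gamma/(4\kappa)$, and $\eta=c_0/4$. With high probability, $\mathcal L$ has the following properties.

- **(E1)** Every node has between $D/2$ and $2D$ lagged children, and at most $2D$ lagged parents.
- **(E2)** Every set of $K$ nodes has at least $KD/2$ lagged children.
- **(E3)** For $j\ne j'$, at most $D/(8K)$ elements of $L(j')$ are within $\Gamma$-distance $K+1$ of $L(j)$.
- **(E4)** The bipartite graph of lagged edges has a perfect matching, so $B$ is invertible.

Properties (E1) and (E2) follow from Chernoff and union bounds when $p_0K\le1/2$. For (E3), condition on $L(j)$ having at most $2D$ elements. Its neighborhood has $O(D)$ nodes, so the count is binomial with mean $O(pD)\le D/(16K)$, and the same bounds apply. Property (E4) holds whenever $D-\log d\to\infty$ (Erdős and Rényi, 1964). We also assume the conclusion of Lemma 5 for $P_0$ and $P_1$.

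*Step 1: the pattern of $J$.* Localize $J$. Call column $j$ *heavy* if $|U_j|>K$, and *light* otherwise. Let $h$ be the number of heavy columns, and let $n_{\rm sp}$ be the number of light split columns.

Define $P$ by the entry $(V_j,R_j)$ for a light column and $(\emptyset,\emptyset)$ for a heavy one. All sets in entry $j$ lie within $\Gamma$-distance $K$ of $j$. Since $\Gamma$ has degree at most $\kappa^2$, the pattern is $O(1)$-bounded.

With sums over light columns, define
$$n_V=\sum(|V_j|-1),\qquad n_R=\sum(|R_j|-1),\qquad e=\sum(|V_j|+|R_j|-s_j-1).$$
All summands are nonnegative, the last by (2). Moreover,
$$n_V+n_R\ge m-\kappa h+e.\tag{3}$$

Let $t_\nu$ be the number of entries in which $P$ differs from $P_\nu$, for $\nu=0,1$. Clearly $t_0\le h+n_V$.

Suppose that a light column contributes zero to both $n_R$ and $e$. Then $|R_j|=1$ and $|V_j|=s_j$, and (2) gives $|N(V_j)|\le s_j$. Since $N(V_j)$ contains both $V_j$ and $N(j)$, these three sets coincide. No parent of $j$ lies in $V_j$, so $R_j=\{j\}$. Thus the entry agrees with $P_1$. In addition, $N(N(j))=N(j)$, so $j$ starts none of the pairs counted by $\tau$. At least $\tau/\kappa^2$ nodes start such a pair. Therefore
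$$\max(t_1,\tau/\kappa^2)\le h+n_R+e.\tag{4}$$

*Step 2: the count of the pattern.* Both reference patterns have $\sum_{i,j}|R_i||V_j|=d(d+m)$. For $P$, this sum is $(d-h+n_V)(d-h+n_R)$. By (3) and $m\le\kappa d$, the difference is at least
$$n_Vn_R+(d-h)e-(2\kappa+2)dh.$$
At most $2dt_\nu$ terms of $F(P)$ and $F(P_\nu)$ differ. Replacing $1-q^k$ by $kp$ changes each of them by $O(p^2)$. Lemma 5 therefore gives
$$X(P)-X_\nu\ge D\left[\frac{n_Vn_R}{d}+\Bigl(1-\frac hd\Bigr)e-(2\kappa+2)h-(\eta+O(p))t_\nu\right].\tag{5}$$

*Step 3: pairs lost through cancellation.* Suppose that $(i,j)$ is counted by $X(P)$ but not by $\operatorname{Lag}(J)$. Then $i$ and $j$ are light, and $R_i$ contains a cancelled row of column $j$.

By (2), a light column has fewer than $K$ cancelled rows. It has none if it is unsplit and agrees with $P_\nu$, because then $|U_j|=1$ or $|S_j|=1$. Each row lies in $O(1)$ sets of $P$. Thus $O(t_\nu+n_{\rm sp})$ pairs are lost.

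*Step 4: additional pairs.* Call a pair *additional* if it is counted by $\operatorname{Lag}(J)$ but not by $X(P)$.

If $j$ is heavy, then (2) and (E2) give $|S_j|+|T_j|\ge KD/2$. The pairs $(\sigma^{-1}(k),j)$ for $k\in T_j$ are distinct and additional. Since $BJ$ is invertible, a perfect matching in its support likewise gives $|S_j|$ additional pairs with first index $j$. Assign the larger of these two families to $j$. It has at least $KD/4$ pairs.

If $j$ is light and split, choose $j'\in U_j\setminus V_j$. At least $D/2-K$ rows $k\in L(j')$ belong to $T_j$. Each gives a distinct pair $(i,j)$ with $i=\sigma^{-1}(k)$, counted by $\operatorname{Lag}(J)$. If $X(P)$ also counts it, then $i$ is light and $R_i$ contains both $k$ and an element of $L(V_j)$. These two are within distance $K+1$. By (E3), this happens for at most $D/8$ rows. For large $d$, we can therefore assign at least $D/4$ additional pairs to $j$.

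Each pair is assigned at most twice. There are thus at least $(2\kappa+3)hD+n_{\rm sp}D/8$ additional pairs. Combining this with (5) and Step 3, for small $p_0$ and large $d$ we obtain
$$\operatorname{Lag}(J)-X_\nu\ge D\left[G+\frac{n_{\rm sp}}{16}-\frac{c_0}2t_\nu\right],\qquad G=\frac{n_Vn_R}{d}+\Bigl(1-\frac hd\Bigr)e+h.\tag{6}$$

*Step 5: choice of reference.* If $h\ge\gamma d/(2\kappa)$, then $G\ge c_0d\ge c_0t_0$. Otherwise $h\le d/2$, and (3) gives $n_V+n_R\ge\gamma d/2$. There are then two cases.

- If $n_R\ge\gamma d/4$, then $G\ge\gamma n_V/4+h\ge c_0t_0$.
- If $n_V\ge\gamma d/4$, then $G\ge c_0(h+n_R+e)$.

When $G\ge c_0t_0$, apply (6) with $\nu=0$. A nonmonomial $J$ has $t_0+n_{\rm sp}\ge1$, so $\operatorname{Lag}(J)>X_0$. In the remaining case, (4) and (6) with $\nu=1$ give $\operatorname{Lag}(J)\ge X_1+c_0\tau D/(2\kappa^2)$. ∎

A residual representation attains the second bound up to the constant.

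**Lemma 7 (A matching construction).** Suppose that (E1) holds, and put $s=\kappa+1$. If $s^4\tau<m$ and $X_0\ge X_1+2s^3\tau D$, the pair is obstructed.

*Proof.* Let $Q$ be the set of nodes all of whose proper ancestors are parents. A node outside $Q$ has a grandparent that is not a parent, as the last two edges of a shortest path from a nonparent ancestor show. Hence at most $\tau$ nodes lie outside $Q$.

By the choice of $Q$, we have $V_j^Q\subseteq N(j)$. A node $k\in Q$ lies only in $R_k^Q$, and a node outside $Q$ lies in at most $s^2$ of the sets $R_i^Q$. Lemma 2 gives at most $s^4\tau$ instantaneous edges.

A pair counted by $X(P^Q)$ but not by $X_1$ arises from a lagged edge into a node outside $Q$. There are at most $2\tau D$ such edges, and each accounts for at most $s^3$ pairs. Thus $X(P^Q)\le X_0$, and Lemma 1 shows that the representation is admissible. ∎

*Proof of Theorem 1.* Put $Y=X_0-X_1$. By (1) and Lemma 6,
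$$\Pr(\text{identifying})\ge\Pr(Y<c_1\tau D)-o(1).$$
Reversal symmetry gives $\mathbb EY=0$. The variable $Y$ is a signed sum of $2d^2$ indicators of mean $O(p)$ whose dependency graph has bounded degree. Hence $\operatorname{Var}Y=O(d^2p)$.

Passing to subsequences, we may assume that $\tau\sqrt p$ either tends to infinity or stays bounded. In the first case, Chebyshev's inequality gives the first claim, and the second is trivial.

Suppose that $\tau\sqrt p$ is bounded, so that $\tau=o(d)$. Every node in the set $Q$ of Lemma 7 is a root or a child of a root. There are therefore at least $(d-\tau)/s$ roots. There are also at least $\gamma d/\kappa$ nonroots. For a potential lagged edge $j\to k$,
$$\begin{aligned}\mathbb E[Y\mid\text{present}]-\mathbb E[Y\mid\text{absent}]&=\sum_{i:\,k\in N(i)}q^{s_i-1}-\sum_{i:\,j\in N(i)}q^{s_i-1}\\&=\operatorname{indeg}_{\mathcal G}(k)-\operatorname{indeg}_{\mathcal G}(j)+O(p).\end{aligned}$$
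For small $p_0$, this is at least $1/2$ whenever $j$ is a root and $k$ is not. Bessel's inequality for the centered edge indicators gives $\operatorname{Var}Y=\Omega(d^2p)$.

We now apply Theorem 2 of Janson (1988). It states that a standardized sum of $n$ variables bounded by one, with variance $\varsigma^2$ and a dependency graph of maximum degree $M\ge1$, is asymptotically normal if $(n/M)^{1/k}M/\varsigma\to0$ for some integer $k\ge3$. Here $n=2d^2$, $M=O(1)$, and $\varsigma=\Theta(d\sqrt p)=\Omega(\sqrt d)$, so $k=5$ suffices.

Since $\tau D/\varsigma=\Theta(\tau\sqrt p)$, the first claim follows. For large $d$ we have $s^4\tau<m$, so Lemma 7 gives
$$\Pr(\text{obstructed})\ge\Pr(Y\ge2s^3\tau D)-o(1).$$
This proves the second claim. ∎

**Remark 1 (The lower bounds on $m$ and $p$).** Let $\mathcal G$ consist of a fixed number $k$ of disjoint edges together with isolated nodes, and assume (B). For an edge $i\to j$, take $Q=\{j\}$. Up to $O(k)$, the change in the count is the number of isolated nodes that are lagged children of $j$ but not of $i$, minus the number that are lagged parents of $j$ but not of $i$. Over the $k$ edges, these $2k$ counts are independent $\operatorname{Bin}(d-2k,pq)$ variables. The pair is therefore obstructed with probability at least $1-2^{-k}-o(1)$.

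Next let $\mathcal G$ be a perfect matching, and suppose that $D\le\frac12\log d$. Each of its $d/2$ sinks independently has no lagged child with probability $q^d\ge d^{-1/2-o(1)}$. With high probability such a sink exists. Replacing it by its residual creates no lagged edge, so the pair is obstructed.

### A.5 Thresholds for the Instantaneous Chain

Here $\Gamma$ is the path on $[d]$. We first give the counterexamples and then show that no representation does substantially better. Put
$$\mu=q^2-q^4-pq=pq(q^2+q-1).$$
For $0<p<1$, this is positive below $p_\star$ and negative above it.

**Counterexamples.** For $Q=\{d\}$, the pattern $P^Q$ differs from $P_0$ in one entry, and
$$F(P^Q)-F(P_0)=d\mu+O(1).$$
By Lemmas 2 and 5, the pair is obstructed with high probability for each fixed $p\in(p_\star,1)$. In particular, $\hat m\le d-2$.

Next fix $p>1/2$ and $0<\lambda<2-1/p$. Let $Q$ consist of the last $k=\lfloor\lambda d\rfloor$ nodes. The entries $j<d-k$ of $P^Q$ agree with $P_0$, and all others have $R_j^Q=\{j\}$. The representation has at most $d-k-1$ instantaneous edges.

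Among pairs $(i,j)$ with $j<d-k$, the expected number not counted by $X(P^Q)$ is $d^2f(\lambda)+O(d)$, where
$$f(\lambda)=(1-\lambda)\bigl(\lambda q+(1-\lambda)q^2\bigr)=q^2+q\lambda(2p-1-\lambda p).\tag{7}$$
The expected number of pairs not counted by $X_0$ is $d^2q^2+O(d)$. Both numbers have variance $O(d^2)$ by bounded dependence, and $f(\lambda)>q^2$. The representation is thus admissible with high probability. This proves the upper bound in part 3, which is trivial at $p=1/2$.

**The pattern of an arbitrary matrix.** Let $J$ be invertible with $\operatorname{Inst}(J)\le d-1$, and localize it. Each $V_j$ is an interval. Fix $K\ge3$ and define a pattern $P$ as follows.

- A *plain* column has $V_j=\{j\}$ and receives the entry $(\{j\},N(j))$.
- A *short* column has $V_j=\{l,\dots,l+b-1\}$ with $2\le b<K$. It receives $(V_j,\{l,l+b\}\cap[d])$.
- A *long* column has $|V_j|\ge K$. It receives a subinterval of $V_j$ of length $K$ containing $j$, together with $\{\sigma(j)\}$.

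The pattern is $O_K(1)$-bounded. The two sets in entry $j$ are contained in $U_j$ and $S_j$, respectively. For short columns, this holds because rows $l$ and $l+b$ of $A$ each meet $V_j$ in only one entry. Let $t$ be the number of columns that are not plain.

**Lemma 8 (Few cancellations).** The columns of $J$ have at most $20t$ cancelled rows in total. If $t=0$, then $J$ is monomial.

*Proof.* Consider the graph counted by $\operatorname{Inst}(J)$. It contains every path edge between plain columns, so it lacks at most $2t$ path edges. It therefore has at most $2t$ *new* edges, meaning edges outside the path.

Let $j$ be plain and split, and let $k(j)$ be the left endpoint of another component of $U_j$. Then $k(j)\in S_j$ and $|k(j)-j|\ge2$. If column $k(j)$ is plain, then $\{j,k(j)\}$ is a new edge.

Columns with a common value of $k(j)$ form a clique. If there are more than three of them, each is incident to a new edge. Thus at most $3t$ plain split columns are incident to no new edge, and at most $4t$ are incident to one.

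It follows that at most $8t$ columns have $|U_j|>1$, which proves the second claim. Only these columns can have cancelled rows. By (2), column $j$ has at most $|S_j|-1$ of them. The permutation $\sigma$ shows that $|S_j|-1$ is at most the degree of $j$. These degrees sum to at most $2\cdot8t+4t=20t$. ∎

Each cancelled row removes $O_K(1)$ pairs from the count of $P$. Hence, for any fixed $\eta>0$ and $D\ge C(K,\eta)\log d$, Lemmas 5 and 8 give, with high probability and simultaneously for all such $A,B,J$,
$$\operatorname{Lag}(J)-X_0\ge F(P)-F(P_0)-\eta tD.\tag{8}$$

Let $b_j$ and $a_j\in\{1,2\}$ be the sizes of the first and second sets in entry $j$. Direct subtraction gives
$$F(P)-F(P_0)=\sum_{j\text{ not plain}}g_j,\qquad g_j=\sum_i\left(q^{a_i}-q^{a_ib_j}\right)-d\left(q^{a_j}-q^{s_j}\right).$$
The subtracted term is at most $dpq$ if $a_j=1$, and at most zero if $a_j=2$.

Call a short column *terminal* if $d\in V_j$. The columns of $J'$ are independent, so at most $K-1$ plain or short columns have $d\in V_j$. For the columns that are neither plain nor terminal,
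$$\begin{aligned}g_j&\ge d\min(pq,\ q^2-q^4)&&\text{if $j$ is short},\\ g_j&\ge d\min(q-q^K,\ q^2-q^{2K})-dpq&&\text{if $j$ is long}.\end{aligned}\tag{9}$$

*Proof of Theorem 2, part 1.* Take $K=3$. We have $0<\mu\le pq^2$ and $q-q^3-pq=pq^2$. Both bounds in (9) are therefore at least $d\mu$.

There are at most two terminal columns, and each satisfies
$$g_j\ge\mu\,\#\{i:a_i=2\}\ge\mu(d-t-1).$$
For $t\ge1$, it follows that $F(P)-F(P_0)\ge\mu(d-4)t$.

The ratio $\mu/p$ is bounded below by a positive constant when $p\le p_\star-\theta$. Choosing $\eta$ small in (8) gives $\operatorname{Lag}(J)>X_0$ whenever $t\ge1$. Together with Lemma 8, this proves (1). ∎

For the remaining lower bounds, let $J$ be the Jacobian of an admissible representation at a point with the matching property. Lemma 1 gives $\operatorname{Lag}(J)\le X_0$ and $\operatorname{Inst}(J)\le|\widehat{\mathcal E}_{\rm inst}|\le d-1$.

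*Proof of part 2.* Since $p<1/2$, we can choose $K\ge3$ with $q^2-q^{2K}>pq$. Both bounds in (9) are then at least $c_pd$ for some $c_p>0$. Each terminal column has $g_j\ge-d$. With $\eta=c_p/2$, inequality (8) gives
$$0\ge c_p(t-K)d-Kd-c_ptd/2.$$
Thus $t=O_p(1)$, and $\operatorname{Inst}(J)\ge d-1-2t\ge d-C_p$. ∎

*Proof of part 3.* Let $\lambda d$ be the number of long columns. If $j$ is long, then $q^{a_ib_j}\le q^K$, and otherwise $q^{a_ib_j}\le q^{a_i}$. At most $\lambda d+K$ indices have $a_i=1$. Therefore
$$d^2-F(P)\le d^2\bigl(f(\lambda)+q^K\bigr)+Kd,\qquad d^2-F(P_0)\ge d^2q^2.$$
Inequality (8) now gives $f(\lambda)\ge q^2-q^K-\eta-K/d$. By (7), choosing $K$ large and $\eta$ small forces $\lambda\le2-1/p+\theta/2$ for large $d$.

Finally, join $i$ and $j$ when the supports $R_i$ and $R_j$ of Lemma 4 intersect. This is a subgraph of the graph counted by $\operatorname{Inst}(J)$. Its connected components divide $AJ'$ into invertible square blocks. Hence the columns of $J'$ in each component span a column of $A^{-1}$.

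Every column of $A^{-1}$ has a nonzero last entry, because $A$ is lower bidiagonal with nonzero entries on both diagonals. Each component therefore contains a column with $d\in V_j$. There are at most $\lambda d+K$ such columns, so there are at most that many components. For large $d$,
$$\operatorname{Inst}(J)\ge d-\lambda d-K\ge(1/p-1-\theta)d.\qquad∎$$
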